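\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\gi}{\textsc{Graph Inspection}}
\newcommand{\ds}{\textsc{Disjoint Selection}}
\newcommand{\Solve}{\textsf{Solve}}
\newcommand{\Search}{\textsf{Search}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.92\linewidth}{\textsc{#1}\\[2pt]\textit{Input:} #2\\[2pt]\textit{Problem:} #3}}\end{center}}

\title{Inspection Planning with Arbitrary Weights in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\gi{} asks for a minimum-weight closed walk that collects at least $t$ colors in a vertex-multi-colored graph. For integer weights and optimum at most $\ell$, Bentert \emph{et al.}\ solve it in randomized time $O^*(2^t\ell)$ and space $O^*(\ell)$. We give a randomized algorithm for \emph{arbitrary} nonnegative weights that runs in time $O^*(3.17^t)$ and polynomial space. To our knowledge, the best previous base in this setting was~$4$. The same bound holds for finding a minimum-weight directed path on $t$ vertices. The algorithm explores a random tree of optimal partial solutions, extracts short lists of candidates from its large subtrees, and searches these lists by a meet-in-the-middle procedure that needs no exponential-size table. We also show that time $O^*(2^t\ell)$ is attainable for integer weights in truly polynomial space.
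\end{abstract}

\section{Introduction}

In inspection planning, a robot must move so as to observe a number of points of interest. After its configuration space is discretized, the task becomes \gi{}: each vertex carries the set of colors visible from it, and we seek a lightest closed walk from a given vertex that sees at least $t$ colors. Mizutani \emph{et al.}~\cite{mizutani} solved this problem by dynamic programming, with memory exponential in the number $|\cC|$ of colors. Bentert \emph{et al.}~\cite{bentert} replaced the table by an arithmetic circuit. On $n$-vertex graphs with integer weights and optimum at most $\ell$, their randomized algorithm uses
\[
\tilde O\bigl(2^t(\ell t^3n^2+t^3|\cC|n)\bigr)\ \text{time}\qquad\text{and}\qquad \tilde O(\ell tn^2+t|\cC|n)\ \text{space}.
\]
Both bounds are exponential in the bit length of the weights. Their implementation therefore scales and rounds the edge lengths, which can make the returned walk suboptimal.

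Two general techniques avoid the factor $\ell$. Nederlof's dynamic representative sets~\cite{nederlof} give time $O^*(2^{t+o(t)})$, but need exponential space. The randomized divide-and-conquer method of Chen \emph{et al.}~\cite{chen}, a relative of the Gurevich--Shelah algorithm~\cite{gs}, needs only polynomial space but takes time $O^*(4^t)$. We know of no smaller base for \gi{} with arbitrary weights in polynomial space.

\bigskip
\noindent\textbf{Results}.
Theorem~\ref{thm:main} gives a randomized algorithm for \gi{} with running time $O^*(3.17^t)$ and polynomial space. It only adds and compares weights, and it places no restriction on the graph or the coloring. For integer weights, the theorem also retains the running time of~\cite{bentert} while reducing the space to $\tilde O(n^2+t|\cC|n)$. That second part combines standard tools~\cite{narrow,ln}. Together, the two parts give time $O^*(\min\{2^t\ell,\,3.17^t\})$ in space polynomial in the input length.

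We do not lower the base $2$ for small weights. The polynomials hidden in the $O^*(3.17^t)$ algorithm have very large degree, so that result is asymptotic and we report no experiments.

\bigskip
\noindent\textbf{Sample Trees}.
We cut the walk into segments that each collect a logarithmic number of colors, and guess their endpoints, as in~\cite{kt}. It remains to choose disjoint color sets for the segments (Section~\ref{sec:ds}). In Section~\ref{sec:tree}, we assign random sets of colors to one segment after another, and keep an assignment only if the optimum inside their union respects it. This defines a tree that can be traversed in small space. As the tree has bounded size, some node that agrees with the optimum has the following property: extensions that still agree with the optimum have large subtrees, and few other extensions do. The extensions with large subtrees form a polynomial-size \emph{pool} for each remaining segment.

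\bigskip
\noindent\textbf{Searching the Pools}.
In Section~\ref{sec:search}, we split the remaining segments and colors in half and search each side separately. When $t$ is much smaller than $|\cC|$, a half contains many colors that the optimum does not use, and so may contain too many partial solutions. We subsample the pools according to a coupling between the random half and the random sets that generated them. The coupling bounds the expected size of the search for arbitrary pools of a given size, while the optimum survives with constant probability.

\bigskip
\noindent\textbf{Related Work}.
The closest precursor of our tree is the container lemma of Koana, Kumabe, and Nederlof~\cite{kkn}; see also the sparsification of Chen, Mao, and Zhang~\cite{cmz}. From~\cite{kkn} we take the principle that canonical partial solutions are few and closed under restriction, so that a part of the optimum confines the rest. Separating parts of a solution by random sets is the idea behind~\cite{chen,flps}, and Lemma~\ref{lem:size} is a variant of the random-ordering proof of Bollob\'as's inequality~\cite{bollobas}. Hashing to linearly many buckets is a form of color coding~\cite{ayz,kk}.

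Following the refutation of the Exponential Time Hypothesis, subexponential algorithms have been found for two special cases of our problem: the \textsc{Traveling Salesman Problem}~\cite{jmnw,wri} and \textsc{Set Cover} with small sets~\cite{kkn,cmz}. They do not cover \gi{}, which contains \textsc{Set Cover} with sets of any size; there the best known base is still~$2$~\cite{kk}. Meng and Tupker~\cite{mt} obtain polynomial-space algorithms with base below $4$ for weighted \textsc{Set Cover} and \textsc{Steiner Tree}. In those problems the elements to be covered are prescribed, and we claim no improvement for them. Here the $t$ collected colors are unknown.

\section{Preliminaries}

We write $[K]=\{1,\dots,K\}$, $\log=\log_2$, and $H(x)=-x\log x-(1-x)\log(1-x)$. The distance between vertices $u$ and $v$ is $d(u,v)$. The notation $O^*$ suppresses factors polynomial in the input length, and $\tilde O$ suppresses polylogarithmic factors.

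\problem{Graph Inspection}{A connected $n$-vertex graph $G=(V,E)$, weights $w\colon E\to\mathbb R_{\ge0}$, a color set $\cC$, a coloring $\chi\colon V\to2^{\cC}$, a vertex $s$, and an integer $t\le|\cC|$.}{Find a lightest closed walk from $s$ whose vertices together carry at least $t$ colors.}

Weights are either rationals in binary, or reals that can be stored, added, and compared at unit cost. A randomized algorithm \emph{solves} a problem if it returns an optimal solution with probability at least $2/3$ whenever a solution exists.

\section{Solving \ds{}}\label{sec:ds}

Most of our work concerns the following abstract problem. We call the indices $j\in[K]$ \emph{players}; they will be the segments of the walk.

\problem{Disjoint Selection}{A finite set $U$ and, for each $j\in[K]$, a family $\mathcal F_j$ of $k$-subsets of $U$ with costs in an ordered abelian group.}{Find pairwise disjoint sets $S_j\in\mathcal F_j$, $j\in[K]$, of minimum total cost.}

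The families are given by an oracle. On input $j$ and $Z\subseteq U$, it returns the cheapest member of $\mathcal F_j$ contained in $Z$ and its cost, if there is one. A \emph{step} is an oracle call or a computation taking time polynomial in $|U|$, $K$, and $k$.

For $A\subseteq[K]$ and $Z\subseteq U$, a \emph{selection for $(A,Z)$} is a tuple $(S_j)_{j\in A}$ of pairwise disjoint sets with $S_j\in\mathcal F_j$ and $S_j\subseteq Z$. We assume that distinct selections for the same $A$ have distinct costs, and write $\opt(A,Z)$ for the cheapest one. Throughout Sections~\ref{sec:ds}--\ref{sec:alg}, we set $\eps=10^{-4}$ and assume
\begin{equation}\label{eq:k}
2K^3\le2^{\eps k}.
\end{equation}
Our reduction in Section~\ref{sec:main} ensures both assumptions.

\begin{lemma}\label{lem:solve}
Under these assumptions, there is a randomized algorithm $\Solve(A,Z)$ that returns either a selection for $(A,Z)$ or nothing. If $\opt(A,Z)$ exists, it is returned with probability at least $1-2^{-Kk-4}$. The algorithm takes $2^{1.664|A|k+O(k)}$ steps in expectation and uses space $2^{O(k)}(|U|+K)^{O(1)}$ in addition to that of the oracle.
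\end{lemma}

The proof is completed in Section~\ref{sec:alg}. It relies on a simple exchange property.

\begin{lemma}\label{lem:exchange}
Let $(S_j^*)_{j\in A}=\opt(A,Z)$ and $A'\subseteq A$. If $Z'\subseteq Z$ contains $S_j^*$ for all $j\in A'$ and is disjoint from $S_j^*$ for all $j\in A\setminus A'$, then $\opt(A',Z')=(S_j^*)_{j\in A'}$.
\end{lemma}

\begin{proof}
A cheaper selection for $(A',Z')$, together with $(S_j^*)_{j\in A\setminus A'}$, would be a cheaper selection for $(A,Z)$.
\end{proof}

In the next two sections, we fix $(A,Z)$ with $m=|A|>m_0$, where $m_0$ is a sufficiently large absolute constant. The constants hidden by $O(\cdot)$ in these sections do not depend on $m_0$, and $o(1)$ tends to zero as $m\to\infty$, uniformly in all other parameters. We write $S^*=\opt(A,Z)$ when it exists. For now, we assume exact access to $\opt(A',Z')$ for $|A'|\le D$, where
\[
D=\lfloor0.412\,m\rfloor.
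\]
Section~\ref{sec:alg} supplies these optima by recursion.

\section{Sample Trees}\label{sec:tree}

Let $\lambda=2/\eps$. Fix an assignment of the elements of $Z$ to $\lambda mk$ \emph{buckets}. For a set $X$ of buckets, $Z(X)$ denotes the set of elements in them. A selection is \emph{spread} if its elements lie in distinct buckets.

\subsection{Construction.}
A \emph{node} of depth $i\le D$ is a sequence $v=((j_1,X_1),\dots,(j_i,X_i))$ of distinct players from $A$ and pairwise disjoint sets of buckets. The empty sequence is the \emph{root}, and nodes of depth $D$ are \emph{leaves}. Players and buckets that do not occur in $v$ are \emph{free}. We always write $r=m-i$ for the number of free players, so $r\ge0.588m$. Put
\[
\opt(v)=\opt\bigl(\{j_1,\dots,j_i\},\,Z(X_1\cup\dots\cup X_i)\bigr).
\]
The node $v$ is \emph{consistent} if $\opt(v)$ exists, is spread, and gives each player $j_h$ a subset of $Z(X_h)$. The root is consistent.

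Let $v$ be a non-leaf node and $j$ a free player. Let $\mu$ be the distribution that includes each free bucket independently with probability $1/r$. A \emph{random $j$-child} of $v$ is obtained by appending $(j,X)$ with $X\sim\mu$; we call $X$ its \emph{sample}. Define
\[
p_r=\frac{(r-1)^{(r-1)k}}{r^{rk}}\ge(er)^{-k},\qquad B_r=\lceil m^2/p_r\rceil.
\]
An \emph{exploration} from a consistent node $v$ is the following random tree. It contains $v$. Unless $v$ is a leaf, we draw $B_r$ independent random $j$-children for each free player $j$, and attach an independent exploration from each child that is consistent. Repeated draws count as different tree nodes.

\begin{lemma}\label{lem:size}
An exploration from the root has at most $2^{0.9777mk}/m$ nodes in expectation.
\end{lemma}

\begin{proof}
Imagine drawing children below inconsistent nodes as well. The product of the $p_r$ telescopes, so the number of nodes drawn at depth $i$ is at most
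\[
\prod_{r=m-i+1}^{m}\frac{2m^3}{p_r}=(2m^3)^i\,\frac{m^{mk}}{(m-i)^{(m-i)k}}.
\]
Fix one of them, with $i\ge1$. Its samples are distributed as follows: give every bucket an independent uniform label in $[m]$, and let $X_h$ consist of the buckets labeled $h$. Condition on $X_1\cup\dots\cup X_i$. This determines $\opt(v)$, while the labels in the union remain independent and uniform in $[i]$. Consistency prescribes the labels of $ik$ distinct buckets, and so has probability at most $i^{-ik}$.

Hence the expected number of consistent nodes at depth $i$ is at most $(2m^3)^i2^{H(i/m)mk}$. Sum over $0\le i\le D$, using $H(0.412)<0.9776$ and $m(D+1)(2m^3)^D\le2^{\eps mk}$, which follows from~\eqref{eq:k}.
\end{proof}

Suppose that $S^*$ exists and is spread, and call the buckets of its elements \emph{solution buckets}. A node is \emph{good} if every $X_h$ contains the $k$ buckets of $S^*_{j_h}$ and no other solution bucket. By Lemma~\ref{lem:exchange}, a good node $v$ is consistent and $\opt(v)$ is a restriction of $S^*$. A random $j$-child of a good node is good with probability exactly $p_r$.

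\subsection{Critical Nodes.}
We compare the sizes of explorations with fixed thresholds. Let
\[
b(x)=0.75x+0.912x^{5/2},\qquad \theta_r=2^{\lceil(b(r/m)-0.684)mk\rceil},\qquad M_r=\theta_r/\theta_{r-1}.
\]
The function $b$ is chosen to match the cost of the search in Section~\ref{sec:search}. It is convex, and
\begin{equation}\label{eq:b}
b(x)=x\bigl(0.4\,b'(x)+0.45\bigr),\qquad 1.75\le b'(x)\le3.03\quad\text{for }x\in[0.588,1].
\end{equation}
Also $b(1)=1.662$ and $b(0.588)<0.683$. Consequently, for $m-D<r\le m$,
\begin{equation}\label{eq:theta}
2^{0.978mk}\le\theta_m\le2^{0.978mk+1},\qquad\theta_{m-D}<1,\qquad2^k\le M_r\le2^{b'(r/m)k+1}.
\end{equation}

A \emph{probe} of $(v,j)$ draws a random $j$-child of $v$ and, if the child is consistent, an exploration from it. The probe is \emph{heavy} if the child is consistent and the exploration has more than $\theta_{r-1}$ nodes. A good non-leaf node $v$ is \emph{critical} if, for every free player $j$,
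\begin{itemize}
\item[(C1)] a probe of $(v,j)$ is heavy with probability at most $2M_rp_r/m^2$, and
\item[(C2)] conditioned on drawing a good child, it is heavy with probability at least $1-1/(32m)$.
\end{itemize}

\begin{lemma}\label{lem:critical}
If $S^*$ exists and is spread, then an exploration from the root contains a critical node with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Call a consistent node with $r$ free players \emph{thin} if an exploration from it has at most $\theta_r$ nodes with probability at least $1/(64m)$. This is a property of the node itself, not of any particular exploration. By Lemma~\ref{lem:size}, Markov's inequality, and~\eqref{eq:theta}, the root is thin and no leaf is thin.

We descend from the root through good thin nodes. Suppose the current node has a free player $j$ such that a random $j$-child, conditioned on being good, is thin with probability at least $1/(64m)$. Then one of the $B_r$ drawn $j$-children is good and thin, except with probability $e^{-B_rp_r/(64m)}\le e^{-m/64}$. We move to the first such child. With probability at least $1-me^{-m/64}$, the descent ends at a good thin node $v$ that has no such player. We show that $v$ is critical.

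Fix a free player $j$. A random good $j$-child is thin with probability less than $1/(64m)$. If it is not thin, the probe fails to be heavy with probability less than $1/(64m)$. This proves (C2).

Let $q$ be the probability that a probe of $(v,j)$ is heavy. An exploration from $v$ performs $B_r$ independent such probes. If at least $M_r$ of them are heavy, it has more than $\theta_r$ nodes. If $B_rq\ge2M_r$, then by Chebyshev's inequality fewer than $M_r$ are heavy with probability at most $4/(B_rq)\le2^{1-k}<1/(64m)$. This contradicts the thinness of $v$. So $q<2M_r/B_r$, which proves (C1).
\end{proof}

\section{Searching the Pools}\label{sec:search}

Fix a consistent non-leaf node $v$ with $r$ free players and set $W$ of free buckets. Let
\[
\Lambda=2^{70\lambda k},\qquad Q_r=\Lambda B_r.
\]
For each free player $j$, perform $Q_r$ fresh probes of $(v,j)$. The \emph{pool} $\mathcal P_j$ has one entry for each heavy probe. The entry records the sample $X$ and the set $S\subseteq Z(X)$ that the child's optimum gives to $j$, with its cost. The pools are \emph{admissible} if
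\[
1\le|\mathcal P_j|\le Q_rM_rp_r\qquad\text{for every free player }j.
\]
Since $Q_rM_rp_r\le2m^2\Lambda M_r$, admissible pools have size $2^{O(k)}$.

\subsection{A Coupling.}
Split the free players in a fixed way into two ordered \emph{sides}, of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$. Consider one side, and call its players $1,\dots,\sigma$. Set
\[
\delta=\frac1r,\qquad\alpha_i=(1-\delta)^i,\qquad\delta_i=\frac{2\delta\alpha_{i-1}}{2\alpha_{i-1}-1}.
\]
For $1\le i\le\sigma$ we have $\alpha_{i-1}\ge e^{-1/2}$, and hence $\delta\le\delta_i\le6\delta$. Note also that $1-\delta_i=(2\alpha_i-1)/(2\alpha_{i-1}-1)$.

Given $L\subseteq W$ and earlier sets $X_1,\dots,X_{i-1}\subseteq L$, let $\nu_i$ be the distribution that includes buckets independently, with probability
\[
0\ \text{ outside }L,\qquad\delta\ \text{ in }X_1\cup\dots\cup X_{i-1},\qquad\delta_i\ \text{ in the rest of }L.
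\]

\begin{lemma}\label{lem:coupling}
Choose $L\subseteq W$ uniformly at random, and then $X_i\sim\nu_i$ for $i=1,\dots,\sigma$. Then $X_1,\dots,X_\sigma$ are independent, and each has distribution $\mu$.
\end{lemma}

\begin{proof}
Different buckets behave independently. A bucket first appears in $X_i$ with probability $\frac12(2\alpha_{i-1}-1)\delta_i=\delta(1-\delta)^{i-1}$. It then appears in each later set independently with probability~$\delta$. This is the law of $\sigma$ independent Bernoulli variables with mean $\delta$.
\end{proof}

Define
\[
\pi_i=\delta_i^{\,k}(1-\delta_i)^{(\sigma-i)k}(1-\delta)^{(i-1)k}.
\]
Its meaning is as follows. Suppose that $v$ is good, that the solution buckets in $L$ are exactly those of this side, and that $X_1,\dots,X_{i-1}$ give good children of $v$ for players $1,\dots,i-1$. Then $X_i\sim\nu_i$ gives a good child for player $i$ with probability $\pi_i$. Telescoping yields
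\begin{equation}\label{eq:pi}
\pi_1\cdots\pi_i=(2\delta\alpha_{i-1})^{ik}\,(2\alpha_i-1)^{(\sigma-i)k}.
\end{equation}

\medskip
\noindent\textbf{Algorithm \Search{}:}

\noindent\textit{Input:} The node $v$, the selection $\opt(v)$, and the pools.

\noindent Repeat the following $4\cdot2^{rk}$ times, and return the cheapest selection found.
\begin{enumerate}
\item[(1)] Choose $L\subseteq W$ uniformly at random.
\item[(2)] For the first side, enumerate sequences of pool entries depth-first, starting from the empty sequence. At a sequence with samples $X_1,\dots,X_{i-1}$, where $i\le\sigma$, scan $\mathcal P_i$. Accept each entry, with sample $X$, independently with probability
\begin{equation}\label{eq:accept}
\min\left\{1,\ \frac{\nu_i(X)}{\mu(X)}\cdot\frac{m^2}{\pi_iQ_r}\right\},
\end{equation}
and continue from each accepted extension. Among the sequences of length $\sigma$ whose sets $S$ are pairwise disjoint, keep the cheapest.
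\item[(3)] Do the same for the second side, with $W\setminus L$ in place of $L$.
\item[(4)] If both sides produced a sequence, combine the two with $\opt(v)$.
\end{enumerate}
The three parts in step (4) lie in disjoint sets of buckets, so they form a selection for $(A,Z)$.

\subsection{Running Time.}
We need one numerical inequality.\footnote{Statements marked with $\bigstar$ are proved in the appendix.}

\begin{lemma}[$\bigstar$]\label{lem:numeric}
Let $F(\psi)=-\psi(1-\psi)\log e-(\frac12-\psi)\log(2e^{-\psi}-1)$. For all $\psi\in[0,\frac12]$ and $\gamma\in[1.75,3.03]$,
\[
1+(\gamma-1)\psi+F(\psi)\le0.4\gamma+0.45.
\]
\end{lemma}

\begin{lemma}\label{lem:time}
For any fixed admissible pools, \Search{} takes $2^{(b(r/m)+\eps)mk+O(k)}$ steps in expectation.
\end{lemma}

\begin{proof}
Consider one repetition and one side. Fix entries of the first $i$ pools, with samples $X_1,\dots,X_i$. Lemma~\ref{lem:coupling} says that
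\[
\mathbb E_L\Bigl[\,\prod_{h\le i}\frac{\nu_h(X_h)}{\mu(X_h)}\Bigr]=1,
\]
where the product is zero if some $X_h\not\subseteq L$. So this sequence is visited with probability at most $\prod_{h\le i}m^2/(\pi_hQ_r)$. By admissibility, \eqref{eq:pi}, and $p_r=\delta^k(1-\delta)^{(r-1)k}$, the expected number of visited sequences of length $i$ is at most
\begin{equation}\label{eq:visited}
\frac{(m^2M_rp_r)^i}{\pi_1\cdots\pi_i}=(m^2M_r)^i\;2^{-ik}\,(1-\delta)^{(r-i)ik}\,(2\alpha_i-1)^{-(\sigma-i)k}.
\end{equation}

Put $\gamma=b'(r/m)$ and $\psi=\min\{i/r,1/2\}$. By \eqref{eq:k} and \eqref{eq:theta}, $(m^2M_r)^i\le2^{\gamma ik+\eps mk}$. Moreover, $i=\psi r+O(1)$, $\sigma=r/2+O(1)$, and $\alpha_i=e^{-\psi}+O(1/r)$, while $2e^{-\psi}-1>0.2$. Hence the logarithm of \eqref{eq:visited} is at most
\[
\bigl((\gamma-1)\psi+F(\psi)\bigr)rk+\eps mk+O(k).
\]
There are $4\cdot2^{rk}$ repetitions and at most $2^k$ values of $i$, and each visit scans $2^{O(k)}$ entries. By Lemma~\ref{lem:numeric}, the expected total is $2^{(0.4\gamma+0.45)rk+\eps mk+O(k)}$. Now apply~\eqref{eq:b}.
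\end{proof}

\subsection{Correctness.}

\begin{lemma}\label{lem:success}
If $v$ is critical, then with probability at least $0.9$ the pools are admissible and \Search{} returns $S^*$.
\end{lemma}

\begin{proof}
By (C1) and Markov's inequality, some pool is too large with probability at most $r\cdot2/m^2\le2/m$. We analyze \Search{} as if it were run regardless of the pool sizes. If it finds $S^*$, no pool is empty.

Except with probability $e^{-4}$, some repetition chooses an $L$ that contains all solution buckets of the first side and none of the second. Consider the first such repetition. The other buckets of $W$ still belong to $L$ independently with probability $1/2$, and $L$ is independent of the probes.

We follow one sequence on the first side; the second side is symmetric. Call a sample \emph{good} if it gives a good child of $v$, and \emph{small} if it has at most $25\lambda k$ buckets. Having chosen good samples $X_1,\dots,X_{i-1}$, imagine tossing the coin~\eqref{eq:accept} for all $Q_r$ probes of player $i$, heavy or not. Choose the first probe that is accepted and has a good small sample, and let $X_i$ be that sample. If all chosen probes on both sides are heavy, then \Search{} visits both sequences. Their sets are those of $S^*$, so it returns $S^*$.

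\emph{The distribution of $X_i$.} For a small sample $X$, the bounds $\delta_i\le6\delta$ and $\delta|W|\le2\lambda k$ give
\[
\frac{\nu_i(X)}{\mu(X)}\le6^{25\lambda k}(1-\delta)^{-|W|}\le2^{69\lambda k}.
\]
Also $\pi_i\ge\delta^k(1-6\delta)^{rk}\ge2^{-9k}p_r$, so $\pi_iQ_r\ge2^{-9k}\Lambda m^2$. Thus the second term in~\eqref{eq:accept} is at most $1$ for small samples. It follows that $X_i$, if it exists, has distribution $\nu_i(\,\cdot\mid\text{good and small})$.

Under $\nu_i(\,\cdot\mid\text{good})$, the size of a sample is $k$ plus a sum of independent Bernoulli variables with mean at most $12\lambda k$. By a Chernoff bound, the sample is small except with probability $e^{-4\lambda k}$. As $\nu_i(\text{good})=\pi_i$, each probe is good, small, and accepted with probability at least $m^2/(2Q_r)$. So $X_i$ exists except with probability $e^{-m^2/2}$.

Therefore, outside an event of probability $m(e^{-4\lambda k}+e^{-m^2/2})=o(1)$, our choices on both sides can be coupled to agree with the process that draws each $X_i$ from $\nu_i(\,\cdot\mid\text{good})$.

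\emph{Heaviness.} In the latter process, all conditioning concerns solution buckets only. The other buckets behave exactly as in Lemma~\ref{lem:coupling}. Hence the marginal distribution of each $X_i$ is $\mu(\,\cdot\mid\text{good})$. We chose the probes without looking at their explorations, so by (C2) each one fails to be heavy with probability at most $1/(32m)$. A union bound over the $r\le m$ players contributes $1/32$.

The total failure probability is at most $e^{-4}+1/32+o(1)<0.1$.
\end{proof}

\section{Algorithm for \ds{}}\label{sec:alg}

We now assemble the two subroutines. Let $R=Kk+4$. By~\eqref{eq:k}, $R\le2^k$.

\medskip
\noindent\textbf{Algorithm $\Solve(A,Z)$:}

\noindent If $m=|A|\le m_0$, repeat the following $Rm^{mk}$ times: give each element of $Z$ to a uniformly random player in $A$, and query the oracle for every player on its share. Return the cheapest complete selection found.

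Otherwise, run $\lceil2R\cdot2^{\eps mk}\rceil$ independent \emph{trials}, and return the cheapest selection found. A trial proceeds as follows.
\begin{enumerate}
\item[(1)] \emph{Hashing.} Put each element of $Z$ into a uniformly random one of $\lambda mk$ buckets.
\item[(2)] \emph{Exploration.} Generate an exploration from the root, depth-first. We call it the \emph{main tree}. To test a node for consistency, use a recursive call to \Solve{} in place of $\opt(v)$.
\item[(3)] \emph{Search.} At every non-leaf node of the main tree, build pools from fresh probes. The explorations inside these probes are generated in the same way, but only counted. Discard the pools as soon as one becomes too large. If they are admissible, run \Search{}.
\item[(4)] \emph{Cutoff.} Abort the trial as soon as more than $\Lambda\theta_m$ nodes have been declared consistent in total, counting both the main tree and the probes of step (3).
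\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We use induction on $m$. Every recursive call returns a valid selection or nothing, so the same holds for \Solve{}, even when some calls are not optimal.

If $m\le m_0$, one repetition gives every element of $S^*$ to its own player with probability $m^{-mk}$. It then finds $S^*$ by Lemma~\ref{lem:exchange}. The failure probability is at most $e^{-R}$, and the number of steps is $2^{O(k)}$. Now let $m>m_0$.

\emph{Recursive calls.} Each node declared consistent generates at most $m(1+\Lambda)B_r\le4m^3\Lambda(em)^k$ children. By the cutoff and~\eqref{eq:theta}, the number of recursive calls in a trial is always at most
\begin{equation}\label{eq:calls}
2^{0.978mk+k\log m+O(k)}\le2^{0.9781mk}.
\end{equation}

\emph{Success probability.} Suppose $S^*$ exists. It is spread with probability at least $(1-1/\lambda)^{mk}\ge2^{-\eps mk}$. Fix a hashing for which it is, and first suppose that all recursive calls are exact.

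Ignoring the cutoff, the main tree contains a critical node with probability $1-o(1)$ by Lemma~\ref{lem:critical}. The probes and the search at the first such node are independent of the main tree. By Lemma~\ref{lem:success}, they find $S^*$ with probability at least $0.9$.

At each node of the main tree, the probes of step (3) are distributed like $\Lambda$ copies of the subtree below that node. By Lemma~\ref{lem:size}, the expected total number of consistent nodes is therefore at most
\[
(1+D\Lambda)\,2^{0.9777mk}/m\le\Lambda\,2^{0.9777mk}.
\]
So the cutoff is reached with probability $o(1)$.

The actual trial agrees with this idealized one until a recursive call errs. By~\eqref{eq:calls} and induction, that happens with probability at most $2^{mk-R}\le1/16$. Altogether, a trial finds $S^*$ with probability at least $2^{-\eps mk}/2$, and all trials fail with probability at most $e^{-R}$.

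\emph{Time.} We make no assumption here about the existence of $S^*$ or the accuracy of the calls. A search at a node with $r$ free players requires a heavy probe at that node. This probe contributes more than $\theta_{r-1}$ nodes to the cutoff counter, and different searches use different probes. Charge the search to those nodes. By Lemma~\ref{lem:time}, the expected charge per node is at most
\[
2^{(b(r/m)+\eps)mk+O(k)}/\theta_{r-1}\le2^{(0.684+\eps)mk+O(k)}.
\]
At most $\Lambda\theta_m$ nodes are charged. So the searches of a trial take $2^{(1.662+\eps)mk+O(k)}$ steps in expectation.

Let $T(m)$ be the largest expected number of steps on inputs with at most $m$ players. Multiplying by the number of trials, an input with $m>m_0$ players takes at most
\[
2^{ck}\Bigl(2^{0.9782mk}\,T(\lfloor0.412m\rfloor)+2^{1.6622mk}\Bigr)
\]
steps in expectation, where $c$ does not depend on $m_0$. We have
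\[
0.9782+0.412\cdot1.664<1.6638.
\]
Choose $m_0$ so large that also $0.0002\,m_0\ge c+1$, and then choose $c'\ge0$ with $T(m_0)\le2^{c'k}$. Induction gives $T(m)\le2^{1.664mk+c'k}$.

\emph{Space.} One invocation stores the hashing, a constant number of depth-first stacks of height at most $m$, counters, and the pools of a single node. The recursion has depth $O(\log K)$. This gives the claimed bound.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

It remains to turn walks into selections. In a directed multigraph whose arcs each have a weight and one color, a walk is \emph{rainbow} if its arcs have distinct colors.

\begin{lemma}\label{lem:rainbow}
Given such a multigraph with arbitrary weights, vertices $s$ and $s'$, and an integer $t$, a lightest rainbow $s$-$s'$ walk with exactly $t$ arcs can be found in randomized time $O^*(3.17^t)$ and polynomial space.
\end{lemma}

\begin{proof}
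Let $N$ be the maximum of $100$, the number of vertices, and the number of arcs. We may assume $1\le t\le N$. Set
\[
k=\lceil\eps^{-1}\log(2N^3)\rceil,\qquad K=\lceil t/k\rceil.
\]
Then~\eqref{eq:k} holds and $2^{O(k)}=N^{O(1)}$. Attach to $s'$ a path of $Kk-t<k$ new arcs with weight zero and new distinct colors, and move $s'$ to its end. We now seek a walk with $Kk$ arcs in a graph with at most $N+k\le2N^3$ vertices. Identify the set of colors with $U=\{0,\dots,|U|-1\}$.

Enumerate all vertex sequences $s=a_0,a_1,\dots,a_K=s'$. There are at most $(2N^3)^K\le2^{\eps Kk}$ of them. For each, let $\mathcal F_j$ consist of the color sets of the rainbow $a_{j-1}$-$a_j$ walks with $k$ arcs. The cost of $S\in\mathcal F_j$ is the pair
\[
\Bigl(\text{least weight of such a walk with color set }S,\ \ \sum_{c\in S}2^{j|U|+c}\Bigr),
\]
and pairs are ordered lexicographically. The second coordinate gives distinct selections distinct costs. A selection for $([K],U)$ concatenates to a rainbow walk of the same weight. Conversely, an optimal walk yields a selection of no greater weight for one of the enumerated sequences.

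The oracle is implemented by color coding~\cite{ayz}. In deterministic time $2^{O(k)}|U|^{O(1)}$, one can construct a family of maps $U\to[k]$ such that every $k$-subset of $U$ is mapped injectively by some member. Given $j$ and $Z$, delete the arcs whose colors lie outside $Z$. For each map, dynamic programming over pairs consisting of a vertex and a subset of $[k]$ finds the cheapest $a_{j-1}$-$a_j$ walk that uses each hash value once. Both coordinates of the cost are additive over arcs, so the best result over all maps is the required answer. An oracle call thus takes polynomial time. The same procedure recovers the walk for a selected set.

Run $\Solve([K],U)$ for every sequence and keep the best result. By Lemma~\ref{lem:solve}, it is optimal with probability at least $15/16$, the space is polynomial, and the expected time is
\[
2^{(1.664+\eps)Kk}N^{O(1)}\le2^{1.6641t}N^{O(1)}.
\]
Stopping at $16$ times this bound loses at most $1/16$ in success probability. Finally, $\log3.17>1.6644$.
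\end{proof}

For small integer weights we use the following lemma. It combines the labeled sieve of~\cite{narrow} with coefficient extraction in the manner of Lokshtanov and Nederlof~\cite{ln}.

\begin{lemma}[$\bigstar$]\label{lem:algebraic}
Suppose the weights are integers, all distances have been computed, and a bound $\ell\ge1$ on the optimum is given. Then \gi{} can be solved in randomized time $\tilde O(2^t(\ell t^3n^2+t^2|\cC|n))$ and space $\tilde O(n^2+t|\cC|n)$.
\end{lemma}

\begin{theorem}\label{thm:main}
\gi{} with arbitrary nonnegative edge weights can be solved in randomized time $O^*(3.17^t)$ and polynomial space, using only additions and comparisons of weights.

If the weights are integers and a bound $\ell\ge1$ on the optimum is given, then after an all-pairs shortest-paths computation it can also be solved in randomized time $\tilde O(2^t(\ell t^3n^2+t^2|\cC|n))$ and space $\tilde O(n^2+t|\cC|n)$.
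\end{theorem}

\begin{proof}
The second statement is Lemma~\ref{lem:algebraic}. For the first, build a multigraph on $V\cup\{s'\}$, where $s'$ is a new vertex. For all $u,v\in V$, possibly equal, and all $c\in\chi(v)$, add an arc from $u$ to $v$ with color $c$ and weight $d(u,v)$. For each $u\in V$, add an arc from $u$ to $s'$ with a new color and weight $d(u,s)$.

A rainbow $s$-$s'$ walk with $t+1$ arcs expands, along shortest paths, to a closed walk in $G$ of the same weight that collects at least $t$ colors. Conversely, take a closed walk from $s$ that collects at least $t$ colors. List $t$ of them in the order in which they are first seen, each with the vertex where that happens. These pairs, followed by $s'$, describe a rainbow walk with $t+1$ arcs and no greater weight. Lemma~\ref{lem:rainbow} completes the proof.
\end{proof}

\begin{corollary}
In a directed graph with arbitrary arc weights, a lightest simple path on $t$ vertices can be found in randomized time $O^*(3.17^t)$ and polynomial space.
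\end{corollary}

\begin{proof}
Add a source $s$ and a sink $s'$, joined to all original vertices by arcs of weight zero. Color every arc by its head, and apply Lemma~\ref{lem:rainbow} with $t+1$ arcs.
\end{proof}

\section{Conclusion}

We have shown that \gi{} can be solved exactly, with no rounding of weights, in randomized time $O^*(3.17^t)$ and polynomial space. The base comes from balancing the recursive consistency tests in the sample tree against the searches of the pools, so a speedup of either would lower it. It remains open whether base $2$ is attainable with arbitrary weights in polynomial space. It is also open whether our algorithm can be derandomized at the same base, since Lemma~\ref{lem:size} relies on the symmetry of truly random samples. Finally, any practical use would require much smaller pools than our analysis provides.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:numeric}.}
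Let $h(\psi)=-\ln(2e^{-\psi}-1)$. On $[0,\frac12]$ we have $h'=2/(2-e^\psi)\ge2$ and $h''=h'(h'-1)$. Since $F\ln2=-\psi(1-\psi)+(\frac12-\psi)h$, we obtain
\[
F'\ln2=2\psi-1-h+(\tfrac12-\psi)h',\qquad F''\ln2=(h'-1)\bigl((\tfrac12-\psi)h'-2\bigr).
\]
On this interval $e^\psi\le1+2\psi$, so $(\frac12-\psi)h'\le1$. Thus $F$ is concave and lies below its tangents. Direct evaluation gives
\[
F(0.3)<-0.092,\qquad-0.75<F'(0.3)<-0.74,
\]
\[
F(0.48)<-0.318,\qquad-1.99<F'(0.48)<-1.97.
\]
The claimed inequality is linear in $\gamma$, so it suffices to check the two endpoints. For $\gamma=1.75$, the tangent at $0.3$ gives
\[
1+0.75\psi+F(\psi)\le1+0.225-0.092+0.01\cdot0.2<1.15=0.4\gamma+0.45.
\]
For $\gamma=3.03$, the tangent at $0.48$ gives
\[
1+2.03\psi+F(\psi)\le1+0.9744-0.318+0.06\cdot0.02<1.662=0.4\gamma+0.45.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:algebraic}.}
Consider sequences $\tau=((v_1,c_1),\dots,(v_t,c_t))$ with $c_i\in\chi(v_i)$. Put $v_0=v_{t+1}=s$, and allow only sequences whose consecutive vertices are at distance at most $\ell$. Then $d(\tau)=\sum_{i=0}^td(v_i,v_{i+1})\le(t+1)\ell$. As in the proof of Theorem~\ref{thm:main}, we must minimize $d(\tau)$ over the sequences with distinct colors.

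Let $q$ be the least power of two with $q\ge8(t+1)(\ell+1)$. Over $\mathbb F_q$, with variables $x_{c,h}$ and $y_{i,v,c}$, define
\[
P(z)=\sum_{I\subseteq[t]}P_I(z),\qquad P_I(z)=\sum_\tau z^{d(\tau)}\prod_{i=1}^t\Bigl(y_{i,v_i,c_i}\sum_{h\in I}x_{c_i,h}\Bigr).
\]
On expanding, the term for a map $i\mapsto h_i$ occurs once for every superset $I$ of its image. In characteristic two only the bijections survive, so
\[
P(z)=\sum_\tau z^{d(\tau)}\det\bigl(x_{c_i,h}\bigr)_{i,h\in[t]}\prod_{i=1}^ty_{i,v_i,c_i}.
\]
The determinant is nonzero exactly when the colors are distinct, and different sequences have different monomials in $y$. Let $\Sigma$ be the sum of the coefficients of $z^0,\dots,z^{\ell'}$, where $\ell'\le\ell$. Then $\Sigma$ is a polynomial of degree $2t$ in $x$ and $y$ if there is a solution of weight at most $\ell'$, and is zero otherwise. By the Schwartz--Zippel lemma, evaluation at a random point distinguishes these cases with error at most $1/4$.

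Since $\deg P<q-1$ and $q-1$ is odd, orthogonality of the powers of $z$ gives
\[
\Sigma=\sum_{I\subseteq[t]}\ \sum_{z\in\mathbb F_q^*}P_I(z)\sum_{a=0}^{\ell'}z^{-a}.
\]
We accumulate this sum one pair $(I,z)$ at a time. For each $I$, first compute the $tn$ values $\sum_{c\in\chi(v)}y_{i,v,c}\sum_{h\in I}x_{c,h}$, in time $\tilde O(t|\cC|n)$. For each $z$, dynamic programming over $(i,v_i)$ then gives $P_I(z)$ in time $\tilde O(tn^2)$, and the geometric sum takes $O(\log q)$ field operations. One test therefore uses time $\tilde O(2^t(\ell t^2n^2+t|\cC|n))$ and space $\tilde O(n^2+t|\cC|n)$.

Binary search on $\ell'$ finds the optimum. We then fix $v_1,\dots,v_t$ one at a time, each by binary search over $V$, setting $y_{i,v,c}=0$ for the excluded vertices $v$. This takes $O(\log\ell+t\log n)$ tests in total. Repeating each test logarithmically often in this number makes all answers correct with probability at least $2/3$. Joining $s,v_1,\dots,v_t,s$ by shortest paths gives an optimal walk.\qed

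\end{document}
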